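# The Exact Impact of Dynamic Informed Adversaries in Coordination Games on Ring Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much welfare can an adversary destroy when it observes a network and relocates its influence over time? Does it gain anything from memory? We answer these questions for log-linear learning, in the limit of vanishing noise, in a coordination game on a ring of $n$ agents. For every payoff gain $\alpha\in(0,1)$ and fixed fractional budget $\gamma\in(0,1]$, we determine the minimum efficiency up to $O(1/n)$. It is an explicit piecewise linear function of $\gamma$. The lower bound holds for all randomized, history-dependent policies, and a deterministic stationary policy attains it. This corrects the bound for dynamic informed adversaries stated by Paarporn, Canty, Brown, Alizadeh and Marden, which fails at full budget for every $\alpha\in(0,1)$. We also show that, when $\alpha$ and $\gamma$ are small in terms of $k\ge2$, large $k$-connected rings are more susceptible to these adversaries than the ordinary ring.

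## I. Introduction

Distributed learning rules let agents reach good collective outcomes using only local observations. Those observations are also a point of attack. An adversary that poses as a neighbor changes the incentives of the agent it contacts, and the effect can spread through the network.

Paarporn et al. [1] studied this threat for log-linear learning in graphical coordination games. The strongest adversary they consider knows the graph and responds to the current state. Its worst-case impact is the guarantee on which a system operator would rely. This paper determines that impact on ring graphs, and allows the adversary to use the entire history of play. We first describe the model.

### A. Model: Graphical Coordination Games

Each agent $i\in\mathcal N=\{1,\dots,n\}$ chooses a convention $a_i\in\{x,y\}$. In the *$k$-connected ring* $G_n^k$, with $n\ge 2k+2$, its neighbors are $\mathcal N_i=\{i\pm1,\dots,i\pm k\}$ modulo $n$. The case $k=1$ is the ordinary ring. Utilities and welfare are
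$$U_i(a)=\sum_{j\in\mathcal N_i}V(a_i,a_j),\qquad W(a)=\sum_{i}U_i(a),$$
where $V(x,x)=1+\alpha$, $V(y,y)=1$ and $V(x,y)=V(y,x)=0$. We assume $0<\alpha<1/k$ throughout. The consensus profiles are $\vec x$ and $\vec y$, and $\vec x$ maximizes $W$.

### B. Models of Adversarial Interventions

A *placement* is a pair $S=(S_x,S_y)$ of disjoint sets of agents with $|S_x|+|S_y|\le\gamma n$. An agent $i\in S_z$ *carries a $z$-node* and perceives the utility $\tilde U_i(a)=U_i(a)+V(a_i,z)$. For other agents, $\tilde U_i=U_i$.

At time $t$ the adversary chooses a placement $S(t)$. One agent $i$ is then drawn uniformly at random. Under *log-linear learning*, it selects action $z$ with probability proportional to $e^{\beta\tilde U_i(z,a_{-i}(t))}$. This produces $a(t+1)$.

We consider two classes of policies.

- $\Pi_{\rm DI}(\gamma)$ consists of the *stationary* policies, in which $S(t)$ is a fixed function of $a(t)$. These are dynamic informed policies in the sense of [1]. A constant function is a *static* policy.
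- $\Pi_{\rm H}(\gamma)$ consists of all policies. Here $S(t)$ may be random and may depend on $t$, on $\beta$ and on the whole history.

For a policy $\pi$, let $\mu_\beta$ be any limit point as $T\to\infty$ of $T^{-1}\sum_{t<T}\Pr(a(t)=\cdot)$. A *limit distribution* of $\pi$ is a limit of such measures along a sequence $\beta\to\infty$. A profile is *stochastically stable* if some limit distribution gives it positive mass, and ${\rm LLL}(\pi)$ is the set of these profiles. For stationary policies this is the usual notion. Define
$$\eta^-(G,\pi)=\min_{a\in{\rm LLL}(\pi)}\frac{W(a)}{W(\vec x)},\qquad \eta^+(G,\pi)=\max_{a\in{\rm LLL}(\pi)}\frac{W(a)}{W(\vec x)}.$$
The efficiency studied in [1] is $\eta^-$. To make $\eta^+$ small, the adversary must make *every* stochastically stable state inefficient.

### C. Summary of Contributions

Our main result, Theorem 2.1, gives the minimum of both $\eta^-$ and $\eta^+$ on large ordinary rings, up to $O(1/n)$, for all $\alpha\in(0,1)$ and $\gamma\in(0,1]$. It replaces Theorem 3.2 of [1], whose integer program can underestimate the damage. It also shows that memory and randomization give no asymptotic advantage. For these two measures on the ring, this answers the question about non-stationary policies raised in [1].

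Theorem 2.2 shows that, measured by $\eta^-$ on large rings, dynamic policies do strictly more damage than static ones at every positive budget. Thus the two classes do not saturate at a common level, contrary to Theorem 3.4 of [1].

Theorem 3.1 treats $k$-connected rings. The ordinary ring was identified in [1] as the most susceptible of these to uninformed adversaries. For dynamic informed adversaries, large $k$-connected rings are more susceptible whenever $k\ge2$, $\alpha\le1/(12k)$ and $0<\gamma\le1/(6k^2)$.

### D. Related Work

The closest work is [1], together with its conference version [2]. Brown, Borowski and Marden [3] studied when fixed, random and mobile adversaries can stabilize $\vec y$. Operator defenses are considered in [4]. Collins et al. [5] give sufficient conditions for a consensus to remain stochastically stable under history-dependent payoffs. Control of low-temperature Ising dynamics by direct spin flips is studied in [6].

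Our constructions take from the aggressive policy of [1] the idea of defending the ends of segments while one further node makes repairs. We use Young's resistance trees [7] and the state-action frequencies of Markov decision theory [8]. The proof of Theorem 3.1(ii) follows the idea of Ellison's step-by-step argument [9].

## II. The Impact of Dynamic Policies on Ring Graphs

### A. Tight Performance Guarantees

A non-consensus profile splits into maximal arcs of equal actions, called *segments*. On the ordinary ring, define the *damage* $D(a)=n-W(a)/2$. Counting links gives
$$\frac{W(a)}{W(\vec x)}=\frac{1-D(a)/n}{1+\alpha},\qquad D(a)=\sum_{x\text{-segments }X}\big(2+\alpha-\alpha|X|\big),\tag{1}$$
where the second identity is for non-consensus profiles. A consensus has $D\le0$.

The optimal attacks are built from the following patterns. Each pattern $P$ has a length $\ell_P$, a cost $c_P$ in adversarial nodes, and a damage $d_P$. Exponents denote repetition.

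| Case | Pattern | $\ell_P$ | $c_P$ | $d_P$ |
|---|---|---|---|---|
| 1: $\eta^-$, $\alpha\ge1/2$ | $x^2y^2$ | 4 | 2 | $2-\alpha$ |
| 2: $\eta^-$, $\alpha<1/2$ | $x^2y^4$ | 6 | 2 | $2-\alpha$ |
| | $x^3y^2$ | 5 | 2 | $2-2\alpha$ |
| | $x^2y^3x^2y^2$ | 9 | 6 | $4-2\alpha$ |
| | $x^2y^2$ | 4 | 4 | $2-\alpha$ |
| 3: $\eta^+$, $\alpha>1/2$ | $x^2y^3$ | 5 | 2 | $2-\alpha$ |
| 4: $\eta^+$, $\alpha\le1/2$ | $x^3y^3$ | 6 | 2 | $2-2\alpha$ |
| | $x^2y^3$ | 5 | 4 | $2-\alpha$ |

With $P$ ranging over the patterns of the relevant case, let
$$\Delta^\pm(\gamma)=\max\Big\{\sum_P r_Pd_P:\ r\ge0,\ \sum_Pr_P\ell_P\le1,\ \sum_Pr_Pc_P\le\gamma\Big\}.\tag{2}$$

**Theorem 2.1.** *For each $\alpha\in(0,1)$ there is a constant $C$ such that the following hold for all $\gamma\in(0,1]$, all $n\ge C/\gamma$, and either choice of sign.*

*(i) Every $\pi\in\Pi_{\rm H}(\gamma)$ satisfies*
$$\eta^\pm(G_n^1,\pi)\ge\frac{1-\Delta^\pm(\gamma)}{1+\alpha}-\frac1n.$$

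*(ii) Some $\pi\in\Pi_{\rm DI}(\gamma)$ satisfies*
$$\eta^\pm(G_n^1,\pi)\le\frac{1-\Delta^\pm(\gamma)}{1+\alpha}+\frac Cn.$$
*The policy for $\eta^+$ has a unique stochastically stable state.*

The function $\Delta^\pm$ is the least nondecreasing concave function through the origin that lies on or above the points $(c_P/\ell_P,d_P/\ell_P)$. Comparing consecutive slopes gives its vertices. It is linear between them and constant after the last.

| Function | Range of $\alpha$ | Vertices after $(0,0)$ |
|---|---|---|
| $\Delta^-$ | $[\frac12,1)$ | $(\frac12,\frac{2-\alpha}4)$ |
| $\Delta^-$ | $[\frac15,\frac12)$ | $(\frac13,\frac{2-\alpha}6),\ (\frac23,\frac{4-2\alpha}9),\ (1,\frac{2-\alpha}4)$ |
| $\Delta^-$ | $(0,\frac15)$ | $(\frac13,\frac{2-\alpha}6),\ (\frac25,\frac{2-2\alpha}5),\ (\frac23,\frac{4-2\alpha}9),\ (1,\frac{2-\alpha}4)$ |
| $\Delta^+$ | $(\frac12,1)$ | $(\frac25,\frac{2-\alpha}5)$ |
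| $\Delta^+$ | $(0,\frac12]$ | $(\frac13,\frac{1-\alpha}3),\ (\frac45,\frac{2-\alpha}5)$ |

For $\alpha>1/2$ and $\gamma\le2/5$ the two functions agree. In that range the theorem also gives the minimum mean efficiency under a limit distribution, since this mean lies between $\eta^-$ and $\eta^+$.

### B. Comparison with the Earlier Bound and with Static Policies

Let $\ell^*=\lceil(2+\alpha)/(1-\alpha)\rceil\ge3$. At full budget, the lower bound stated in Theorems 3.2 and 3.4 of [1] is $\frac{\ell^*+\alpha}{(\ell^*+2)(1+\alpha)}$. The true limiting value is $\frac{2+\alpha}{4(1+\alpha)}$, which is smaller for every $\alpha\in(0,1)$. For $\alpha>1/4$, even a policy with a unique stochastically stable state violates the stated bound.

| $\gamma=1$, $n\to\infty$ | $\alpha=0.3$ | $\alpha=0.5$ | $\alpha=0.7$ |
|---|---|---|---|
| Bound stated in [1] | 0.551 | 0.524 | 0.519 |
| Minimum of $\eta^+$ | 0.508 | 0.467 | 0.435 |
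| Minimum of $\eta^-$ | 0.442 | 0.417 | 0.397 |

The requirement that $y$-segments have length at least $\ell^*$ is derived in [1, Lemma 5.2] for one particular policy, and is then applied to all policies. That policy creates a $y$-segment inside an $x$-region, at resistance $1+2\alpha$. An adversary can instead spread $y$ at zero resistance and then split it by inserting an $x$-segment, at resistance $1-\alpha$. A second saving comes from sharing a bounded pool of nodes among all $x$-segments of length three.

**Theorem 2.2.** *Let $\alpha\in(0,1)$, $\gamma\in(0,1]$ and $\Delta_0(\gamma)=(2-\alpha)\min\{\gamma/3,1/5\}$. Every static policy satisfies $\eta^-(G_n^1,\pi)\ge(1-\Delta_0(\gamma))/(1+\alpha)$, whereas $\Delta^-(\gamma)>\Delta_0(\gamma)$.*

The proof is in the Appendix.

## III. Analysis of Susceptible Graphs

We next ask whether additional links protect the system.

**Theorem 3.1.** *Let $k\ge1$ and $0<\alpha<1/k$.*

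*(i) For all $\gamma\in(0,1]$, $n\ge2k+2$ and $\pi\in\Pi_{\rm H}(\gamma)$,*
$$\eta^-(G_n^k,\pi)\ge\frac1{1+\alpha}\Big(1-\frac{(k+1)(2-\alpha)}4\gamma\Big).$$

*(ii) Let $k\ge2$ and $\ell=\lceil5k^2/(1-k\alpha)\rceil$, and fix $0<\gamma\le1/\ell$. For all large $n$, some $\pi\in\Pi_{\rm DI}(\gamma)$ has a unique stochastically stable state and satisfies*
$$\eta^+(G_n^k,\pi)\le\frac1{1+\alpha}\Big(1-\Big[\frac{(k+1)(2+\alpha)}4-\frac{\alpha\ell}2\Big]\gamma\Big)+O(1/n).$$

The two coefficients of $\gamma$ differ for fixed $\alpha$, but both tend to $(k+1)/2$ as $\alpha\to0$.

Suppose $k\ge2$ and $\alpha\le1/(12k)$. Then $\ell\le60k^2/11+1\le6k^2$ and $\alpha\ell\le5k/11+\alpha$. The bracket in (ii) is therefore at least $(1+6k/11)/2>1$. For the ordinary ring, the coefficient in (i) is less than $1$. Hence, for $0<\gamma\le1/(6k^2)$ and large $n$, the adversary can induce a strictly lower efficiency on $G_n^k$ than on $G_n^1$. The reason is that one node can hold a boundary between the conventions in place, and that boundary cuts $k(k+1)/2$ links.

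## IV. Proofs: Limits on Arbitrary Policies

### A. Preliminary: Resistances and Flow Balance

Write $\epsilon=e^{-\beta}$. A *switch* changes one agent's action. Its *resistance* $r$ under a placement is the positive part of the agent's loss in perceived utility. Its probability lies between $\epsilon^r/(2n)$ and $\epsilon^r/n$. The resistance of a path is the sum over its switches.

An agent is *guarded* if it carries a node promoting its current action. The *cut* $\kappa(a)$ is the number of miscoordinated links. Since $\alpha<1/k$, two facts hold under every placement.

- A switch that raises the cut has resistance at least $(k+1)-(1+\alpha)k=1-k\alpha$, because at least $k+1$ neighbors share the agent's current action.
- A switch that lowers the cut has resistance zero, because at most $k-1$ neighbors share that action and $(1+\alpha)k<k+1$.

For the rest of this section, fix $\pi\in\Pi_{\rm H}(\gamma)$ and let $\Omega$ be the support of one of its limit distributions.

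**Lemma 4.1.** *There is a map $\sigma$ from profiles to placements with the following properties, where switches from $b$ are evaluated under $\sigma(b)$.*

*(a) $\Omega$ is closed under zero-resistance switches.*

*(b) Suppose a path of resistance $r$ starts in $\Omega$, and its last switch lowers the cut from the value $\kappa_0$. Then $r\ge1-k\alpha$. If $r=1-k\alpha$, then $\Omega$ contains a profile with cut less than $\kappa_0$.*

*Proof.* For each $\beta$ in the defining sequence, choose a limit point $\nu_\beta$ of the time-averaged law of $(a(t),S(t))$ whose first marginal is $\mu_\beta$. Let $P_S$ be the transition matrix under placement $S$, and define the flow
$$f(b,b')=\sum_S\nu_\beta(b,S)P_S(b,b').$$
This is a limit of time-averaged laws of $(a(t),a(t+1))$, so both of its marginals equal $\mu_\beta$. In particular, the flow out of any set equals the flow into it.

Let $\sigma(b)$ maximize $\nu_\beta(b,\cdot)$. After passing to a subsequence, $\sigma$ does not depend on $\beta$. There are at most $3^n$ placements, so a switch $b\to b'$ of resistance $r'$ satisfies
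$$\mu_\beta(b')\ge f(b,b')\ge\frac{\epsilon^{r'}}{2n3^n}\,\mu_\beta(b).$$
This proves (a).

For (b), iterate the inequality along the path. The flow from $\{\kappa\ge\kappa_0\}$ to $\{\kappa<\kappa_0\}$ is at least $c\epsilon^r$ for large $\beta$, with $c>0$ independent of $\beta$. The reverse flow uses only switches that raise the cut. Therefore
$$c\epsilon^r\le\epsilon^{1-k\alpha}\mu_\beta(\kappa<\kappa_0),$$
and both claims follow as $\epsilon\to0$. ∎

All placements in this section are those given by $\sigma$. By (b), no single switch from a profile in $\Omega$ lowers the cut. Thus
$$\text{in every }b\in\Omega,\text{ each agent agrees with at least }k\text{ neighbors.}\tag{3}$$

### B. Proof of Theorem 2.1(i)

Let $k=1$. A *$z$-end* is the first or last agent of a $z$-segment. Segments of length two and three are *pairs* and *triples*. The resistances are as follows.

| Current action | Agreeing neighbors | Guarded | No node | Opposing node |
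|---|---|---|---|---|
| $y$ | 2 | $3$ | $2$ | $1-\alpha$ |
| $y$ | 1 | $1-\alpha$ | $0$ | $0$ |
| $x$ | 2 | $3+3\alpha$ | $2+2\alpha$ | $1+2\alpha$ |
| $x$ | 1 | $1+2\alpha$ | $\alpha$ | $0$ |
| either | 0 | $0$ | $0$ | $0$ |

The proof has three steps. We identify agents that must be guarded, derive budget constraints from them, and compare these constraints with (2).

**Step 1: Agents that must be guarded**

**Lemma 4.2.** *Let $b\in\Omega$ be a non-consensus profile.*

*(a) Every segment has length at least two.*

*(b) Both agents of each $y$-pair are guarded. If $\alpha<1/2$, so are both agents of each $x$-pair.*

*(c) Suppose $b$ minimizes the cut over $\Omega$. Then $b$ has no $y$-pair. If also $\alpha\le1/2$, both agents of each $x$-pair are guarded.*

*Proof.* Part (a) is (3). Once one agent of a pair switches, the other can follow at zero resistance, which lowers the cut. By Lemma 4.1(b), the first switch must have resistance at least $1-\alpha$. It must have strictly greater resistance if $b$ minimizes the cut. Parts (b) and (c) now follow from the table. ∎

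**Step 2: Necessary budget conditions**

Call the switch of an unguarded $y$-end an *erosion*. Erosions have zero resistance, so they stay in $\Omega$. By Lemma 4.2(a) they neither create nor remove segments. They reduce the number of $y$-agents, so every sequence of erosions is finite.

**Lemma 4.3.** *Suppose $b\in\Omega$ has $m\ge1$ $x$-segments, of which $p$ are pairs. Let $v=\sum_Y(|Y|-2)$, summed over its $y$-segments. Then $\gamma n\ge2m$. If $\alpha<1/2$, then also*
$$\gamma n\ge2m+\max\Big\{2p-2v,\ \frac{4p-2v-2}3\Big\}.$$

*Proof.* Eroding until all $2m$ $y$-ends are guarded proves the first claim.

Now let $\alpha<1/2$. The *sides* of an $x$-pair are its two adjacent $y$-ends. A side is *tight* if it lies in a $y$-pair. A *bridge* is a $y$-triple between two $x$-pairs. Suppose $b$ has $\tau$ tight sides and $J$ bridges. A $y$-segment $Y$ that is neither a pair nor a bridge contains at most $|Y|-2$ sides. Hence
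$$2p\le\tau+2J+(v-J),\qquad J\le v.\tag{4}$$

Given a set $M$ of sides in $b$, repeatedly erode any unguarded $y$-end that belongs to $M$ or is adjacent to an $x$-segment of length at least three. Let $b_M$ be a profile at which this process stops. An $x$-pair can first grow only through a side in $M$.

In $b_M$, each $x$-segment of length at least three has two guarded $y$-ends next to it. Each $x$-pair carries two $x$-nodes. Therefore
$$\gamma n\ge2m+w(M),\tag{5}$$
where $w(M)$ is the number of guarded sides of $x$-pairs in $b_M$.

If an $x$-pair of $b$ has no side in $M$, it remains a pair. Its tight sides remain tight, and count toward $w(M)$ by Lemma 4.2(b). In particular, $w(\varnothing)\ge\tau\ge2p-2v$ by (4).

For the last bound, list the $x$-segments in cyclic order as $X_1,\dots,X_m$, and ignore any bridge from $X_m$ to $X_1$. For $s\in\{0,1,2\}$, define $M_s$ as follows. Whenever a remaining bridge is adjacent to some $X_i$ with $i\equiv s\pmod 3$, put its end *farther* from $X_i$ into $M_s$. Such an $X_i$ has no side in $M_s$, and every other $x$-pair has at most one.

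Each bridge used by $M_s$ contains a side counted by $w(M_s)$. To see this, let $e$ be its end in $M_s$.

- If $e$ was eroded, the bridge has become a $y$-pair. Its end next to the pair $X_i$ is then guarded.
- If $e$ was not eroded, the $x$-pair next to $e$ has not grown. Since the process stopped, $e$ is guarded.

Each of the at least $J-1$ remaining bridges is used for two values of $s$. An $x$-pair with a tight side borders at most one bridge, so it has a side in $M_s$ for at most one $s$. Each tight side of $b$ therefore counts for at least two values of $s$. These sides do not lie in bridges. Using (4),
$$\sum_s w(M_s)\ge2(J-1)+2\tau\ge4p-2v-2.$$
Averaging (5) over $s$ completes the proof. ∎

**Step 3: Reduction to the patterns**

By (1), it suffices to prove $D(b)\le n\Delta^-(\gamma)+1$ for every $b\in\Omega$, and $D(b)\le n\Delta^+(\gamma)$ for some $b\in\Omega$. Both are immediate for a consensus. Otherwise we exhibit nonnegative amounts of the patterns with total damage at least $D(b)$.

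*Case 1.* Take $m$ copies of $x^2y^2$. Their length is $4m\le n$, their cost is $2m\le\gamma n$, and their damage is at least $D(b)$.

*Case 2.* Let $q=m-p$ and $g=\max\{0,\,2p-2v,\,(4p-2v)/3\}$. By (1) and Lemmas 4.2 and 4.3,
$$5q+4p+v\le n,\qquad 2q+2p+g\le\gamma n+1,\qquad D(b)\le(2-2\alpha)q+(2-\alpha)p.$$
Take $q$ copies of $x^3y^2$, together with the following amounts.

| Range | $x^2y^2$ | $x^2y^3x^2y^2$ | $x^2y^4$ |
|---|---|---|---|
| $v\le p/2$ | $p-2v$ | $v$ | $0$ |
| $p/2\le v\le2p$ | $0$ | $(2p-v)/3$ | $(2v-p)/3$ |
| $v\ge2p$ | $0$ | $0$ | $p$ |

Each row has length at most $4p+v$, cost at most $2p+g$, and damage $(2-\alpha)p$. Thus $D(b)\le n\Delta^-(\gamma+1/n)$. Since $d_P\le c_P$, the concave function $\Delta^-$ has slope at most one, and the claim follows.

*Cases 3 and 4.* Among the profiles of minimum cut in $\Omega$, choose $b$ with the fewest $y$-agents. No erosion is possible, so all $y$-ends are guarded. By Lemma 4.2(c), all $y$-segments have length at least three, and in Case 4 all $x$-pairs are guarded.

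Group each $x$-segment with the following $y$-segment. Assign this group the pattern $x^2y^3$, except that in Case 4 we assign $x^3y^3$ if the $x$-segment is not a pair. Each group has at least $\ell_P$ agents, carries at least $c_P$ nodes, and contributes at most $d_P$ to (1). Hence $D(b)\le n\Delta^+(\gamma)$. ∎

### C. Proof of Theorem 3.1(i)

Let $b\in\Omega$, and let $e_x$ be its number of links between $x$-agents. By (3), $2e_x\ge\kappa(b)$, so
$$W(b)/2=kn-\kappa(b)+\alpha e_x\ge kn-(1-\alpha/2)\kappa(b).\tag{6}$$
Since $W(\vec x)/2=(1+\alpha)kn$, it remains to show $\kappa(b)\le\gamma n\,k(k+1)/2$. We may assume $\kappa(b)>0$.

Among the profiles in $\Omega$ with this cut, choose $b'$ with the fewest y-agents. Let $i$ be a $y$-end of $b'$, and let $i'\in\{i-1,i+1\}$ play $x$. By (3), the window $[i-k,i+k]$ contains at least $k+1$ $y$-agents, while $[i'-k,i'+k]$ contains at most $k$. These counts differ by at most one. So $i$ has exactly $k$ neighbors playing $y$.

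If $i$ were unguarded, it could switch at zero resistance without changing the cut, contrary to the choice of $b'$. Thus every $y$-end is guarded.

A $y$-segment of length one carries one node and meets $k$ cut links. A longer one carries at least two nodes and meets at most $k(k+1)$ cut links, since $k(k+1)/2$ links cross each of its boundaries. There are therefore at most $k(k+1)/2$ cut links per node. ∎

## V. Proofs: Performance of Stationary Policies

### A. Preliminary: Resistance Trees

A stationary policy makes log-linear learning a regularly perturbed Markov chain. Its *recurrent classes* are the closed communicating classes of the graph of zero-resistance switches. Let $\rho(E,E')$ be the least resistance of a path from class $E$ to class $E'$. The *stochastic potential* of $E$ is the least total $\rho$-weight of a spanning tree on the classes directed toward $E$.

**Lemma 5.1** (Young [7]). *The stochastically stable states are exactly the members of the recurrent classes of minimum stochastic potential.*

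### B. Proof of Theorem 2.1(ii)

We first choose a target and define a policy that builds it one $x$-segment at a time. We then show that losing a segment has at least as much resistance as adding one. Finally we compare resistance trees.

**Step 1: The target and the policy**

Put $h=\lfloor1/\alpha\rfloor$ and $L=\lceil6/(1-\alpha)\rceil+1$, and assume $\gamma n\ge2h+L+4$. Let $r$ solve (2). Take $\lfloor nr_P\rfloor$ copies of each pattern $P$, and discard $2h+L+2$ copies in total, or all of them if there are fewer. The remaining copies have total cost at most $\gamma n-(2h+L+2)$ and total length at most $n-L-2$.

Concatenate these copies, putting any copies of $x^2y^4$ first, and fill the rest of the ring with $y$. The resulting target $a$ satisfies
$$D(a)\ge n\Delta^\pm(\gamma)-O_\alpha(1).\tag{7}$$
Fix a *reservoir* $\mathcal R$ of $L$ consecutive agents in the final run of $y$'s, at distance at least three from every $x$-agent of $a$.

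Let $X_1,\dots,X_m$ be the $x$-segments of $a$ in order. Let $a^j$ be the profile that plays $x$ exactly on $X_1\cup\dots\cup X_j$. Thus $a^0=\vec y$ and $a^m=a$. We define a set $K_j\ni a^j$ and placements on it. In every case $K_0=\{\vec y\}$.

*Cases 1 and 3.* Let $K_j=\{a^j\}$, and guard all $y$-ends.

*Cases 2 and 4.* In Case 4, let $F_j=\{a^j\}$. In Case 2, let $F_j$ consist of $a^j$ and the profiles obtained by lengthening some of its $x$-pairs by one *added* agent each, subject to all $y$-segments keeping length at least two. In Case 2, a $y$-end of $b\in F_j$ is *open* if it is a side of an $x$-pair and is not tight. In Case 4 no end is open.

A profile $c$ belongs to $K_j$ if it arises from some $b\in F_j$ by switching a set $\Lambda\subseteq X_1\cup\dots\cup X_j$ to $y$, where $\Lambda$ consists of at most $h$ ends of distinct $x$-triples of $b$. The set $\Lambda$ comprises the agents of $X_1\cup\dots\cup X_j$ that play $y$ in $c$, so $c$ determines both $\Lambda$ and $b$. At $c$, place

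- $y$-nodes on the $y$-ends of $b$ that are not open;
- $x$-nodes on both agents of each $x$-pair of $c$;
- a $y$-node on the first added agent, if there is one and $\Lambda=\varnothing$.

*Extra states in Cases 3 and 4.* For each $y$-end $e$ of $a$, add to $K_m$ the profile $a^{(e)}$ obtained by switching $e$ to $x$. At $a^{(e)}$, place $y$-nodes on $e$ and on all current $y$-ends.

Every profile in $K_j$ has cut $2j$ and no segment of length one. In particular, the sets $K_j$ are disjoint.

**Definition 1** (Rebuilding policy). Use the placements above on $\bigcup_jK_j$, together with these rules.

1. At $a^j$ with $j<m$, place an $x$-node on the first agent of $X_{j+1}$.
2. Outside $\bigcup_jK_j$, place a $y$-node on the first $x$-agent that has a $y$-neighbor, if there is one.
3. In every state, all agents of $\mathcal R$ carry $y$-nodes.

We check the budget. In Cases 1, 3 and 4, the guards at $a^j$ number at most the total cost of the patterns. In Case 2, the guards at $b\in F_j$ number $2j+\tau(b)$, where $\tau(b)$ counts tight sides. The contributions to $\tau(b)$ are as follows.

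- A copy of $x^3y^2$ contributes none, and a copy of $x^2y^2$ at most two.
- A copy of $x^2y^4$ contributes none. Both adjacent $y$-segments have length at least four in $a^j$, and each loses at most one agent while this $x$-pair remains a pair.
- A copy of $x^2y^3x^2y^2$ contributes at most two. If both of its $x$-pairs are present as pairs, the middle triple is intact and only the outer sides can be tight. Otherwise it has at most one $x$-pair.

So the guards are again within the total cost. The set $\Lambda$, the added agent or $e$, and rules 1–3 need at most $2h+L+2$ further nodes. The policy is admissible.

**Step 2: The resistance of leaving $K_j$**

**Lemma 5.2.** *Under the rebuilding policy:*

*(a) Every profile in $K_j$ has a zero-resistance path to $a^j$.*

*(b) Every path from $a^j$ that leaves $K_j$ has resistance at least $1-\alpha$.*

*(c) In Cases 3 and 4, the inequality in (b) is strict for $j=m$, and $a$ has no zero-resistance switch.*

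*Proof.* (a) The agents of $\Lambda$ are unguarded $y$-ends, so they return to $x$ at zero resistance. The added agents then receive a $y$-node one at a time and return to $y$ at zero resistance. Likewise, $e$ returns to $y$ from $a^{(e)}$.

(b) Call a switch *cheap* if its resistance is less than $1-\alpha$. By the resistance table, only unguarded ends can make cheap switches from $K_j$. In Cases 1 and 3, the unguarded ends at $a^j$ are $x$-ends with resistance $\alpha\ge1-\alpha$, so there is no cheap switch.

In Cases 2 and 4, the unguarded ends of the profile given by $(b,\Lambda)$ are of four kinds.

1. An open end. Its switch replaces $b$ by another member of $F_j$ and preserves $\Lambda$.
2. An agent of $\Lambda$. Its switch removes it from $\Lambda$.
3. An added agent in an $x$-triple of $b$ that does not meet $\Lambda$. Its switch replaces $b$ by another member of $F_j$ and preserves $\Lambda$.
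4. Any other end of an $x$-triple of $b$ that does not meet $\Lambda$. It carries no node. Its switch has resistance $\alpha$ and adds it to $\Lambda$.

These switches stay in $K_j$ until $|\Lambda|$ exceeds $h$. Leaving by such switches therefore has resistance at least $(h+1)\alpha>1$. This proves (b).

(c) At $a$ all $y$-ends are guarded and there are no opposing nodes, so every switch has positive resistance. Suppose a path from $a$ leaves $K_m$ with resistance at most $1-\alpha$. We may assume it never returns to $a$.

If its first switch is by a $y$-end $e$, all later switches have zero resistance. The only such switch from $a^{(e)}$ returns to $a$, a contradiction. Otherwise we are in Case 4, and the first switch is of kind 4. All later switches are then cheap, so the total resistance exceeds $1$, again a contradiction. ∎

**Step 3: Comparing resistance trees**

From any profile outside $\bigcup_jK_j$ other than $\vec x$, rule 2 gives a zero-resistance switch that adds a $y$-agent. Repeating this reaches some $K_j$. Every switch from $\vec x$ has positive resistance. By Lemma 5.2, the recurrent classes are therefore $\{\vec x\}$ and $E_0,\dots,E_m$, where $E_j\subseteq K_j$ is the set reachable from $a^j$ at zero resistance. We need four estimates.

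First, every path from $E_j$ to another class has resistance at least $1-\alpha$, by Lemma 5.2(b).

Second, $\rho(E_j,E_{j+1})=1-\alpha$. At $a^j$, rule 1 lets the first agent of $X_{j+1}$ switch at resistance $1-\alpha$. The new profile has a segment of length one, so it lies outside every $K_i$. The second agent of $X_{j+1}$ is then unguarded and follows at zero resistance. If $|X_{j+1}|=2$, we have reached $a^{j+1}$. If $|X_{j+1}|=3$, we have reached a member of $K_{j+1}$ with $|\Lambda|=1$.

Third, every path out of $\vec x$ has resistance at least $1+2\alpha$. Equality holds for a path to some $E_j$, which begins with a switch in $\mathcal R$.

Fourth, $\rho(E_j,\{\vec x\})>1+2\alpha$. Along such a path, the number of $y$–$y$ links within $\mathcal R$ falls from $L-1$ to zero. A switch that lowers this number lowers it by at most two. It is made by a guarded $y$-agent with a $y$-neighbor, so it has resistance at least $1-\alpha$. The total is at least $(L-1)(1-\alpha)/2\ge3$.

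The chain $E_0\to\dots\to E_m$, together with the cheapest edge out of $\{\vec x\}$, is a tree rooted at $E_m$ of weight
$$\psi=m(1-\alpha)+1+2\alpha.$$
Every tree has $m+1$ edges, each of weight at least $1-\alpha$. At least one edge is incident to $\{\vec x\}$ and has weight at least $1+2\alpha$. So every tree has weight at least $\psi$, and $a$ is stochastically stable by Lemma 5.1.

In Cases 3 and 4, Lemma 5.2(c) gives $E_m=\{a\}$. A tree with another root contains an edge out of $E_m$. This edge either enters $\{\vec x\}$ with weight above $1+2\alpha$, or enters some $E_j$ with weight above $1-\alpha$. In both situations the tree has weight above $\psi$. Hence $a$ is the unique stochastically stable state. The theorem follows from (1) and (7). ∎

### C. Proof of Theorem 3.1(ii)

**Step 1: The target and the policy**

Put $\delta=\min\{k\alpha,1-k\alpha\}$, $h=\lceil2k^2/\delta\rceil$ and $m=\lfloor\gamma n/2\rfloor-\ell(3h+3)$. Divide the ring into $N=\lfloor n/\ell\rfloor$ consecutive blocks. Each has length $\ell$, except that the last also absorbs the remainder. For large $n$ we have $0<2m<N$.

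The target $a$ plays $x$ on blocks $2,4,\dots,2m$ and $y$ elsewhere. It has $mk(k+1)$ cut links and $m(k\ell-k(k+1)/2)$ links between $x$-agents. By the identity in (6), its efficiency is as claimed.

An agent is *correct* if it plays its action in $a$. A block is *perfect* if all its agents are correct, and *sound* if it contains $k$ consecutive correct agents. Let $\mathcal P_j$ be the set of profiles whose first $j$ blocks are perfect. Let $\mathcal Q_j\supseteq\mathcal P_j$ be the set whose first $j$ blocks are sound, with at most $h$ of them imperfect.

To *pin* a block is to give each of its agents a node promoting the correct action. At a profile $b$, let $\lambda$ be the largest $j$ with $b\in\mathcal Q_j$. The policy places $y$-nodes on the $y$-ends of $a$, and it pins

- blocks $1$, $\lambda$ and $\lambda+1$, when they exist;
- each imperfect block among the first $\lambda$, and its two adjacent blocks.

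This uses at most $2m+2\ell(3h+3)\le\gamma n$ nodes.

**Step 2: Resistance estimates**

**Lemma 5.3.** *For $1\le j\le N$:*

*(a) Every profile in $\mathcal Q_j$ has a zero-resistance path to $\mathcal P_j$.*

*(b) Every profile in $\mathcal Q_{j-1}$ has a path to $\mathcal P_j$ of resistance at most $2k^2$.*

*(c) From $\mathcal Q_j$, a switch that spoils a perfect block among the first $j$ has resistance at least $\delta$.*

*(d) Every path from $\mathcal P_j$ that leaves $\mathcal Q_j$ has resistance greater than $2k^2$.*

*Proof.* (a) Each imperfect block among the first $j$ is sound and pinned. In such a block, an incorrect agent next to $k$ consecutive correct agents switches at zero resistance, because $k+1>(1+\alpha)k$. These switches stay in $\mathcal Q_j$ and eventually reach $\mathcal P_j$.

(b) First move to $\mathcal P_{j-1}$ at zero resistance. There, block $j$ is pinned whenever it is imperfect. Correct its first $k$ agents in order. The resistance is at most
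$$\sum_{i=0}^{k-1}\big[(1+\alpha)(2k-i)-(i+1)\big]=k^2+\frac{\alpha(3k^2+k)}2\le2k^2,$$
since $\alpha<1/k$ and $k\ge2$. The profile is now in $\mathcal Q_j$, and (a) applies.

(c) If the block is pinned, the agent is guarded and has at least $k$ agreeing neighbors. Its resistance is at least $1-k\alpha$. Otherwise both adjacent blocks are perfect, so the agent sees the same actions as in $a$. An $x$-agent then has resistance at least $k\alpha$. A $y$-agent is a guarded end or has at least $k+1$ agreeing neighbors, so its resistance is at least $1-k\alpha$.

(d) Stop the path when it first leaves $\mathcal Q_j$. If $h+1$ of the first $j$ blocks are imperfect, (c) gives resistance at least $(h+1)\delta>2k^2$.

Otherwise one of these blocks, $I$, is no longer sound. Consider the path after the last time $I$ was perfect, and let $T\subseteq I$ be the agents that switch during this period. The block is pinned at all its switches except possibly the first.

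Order $T$ by first switch. For $u\in T$, let $d_u$ count the neighbors of $u$ that lie outside $I$ or come earlier in $T$. At its first switch, $u$ disagrees with at most $d_u$ neighbors. That switch has resistance at least
$$(2k-d_u+1)-(1+\alpha)d_u,$$
less one for the very first agent. This bound holds for either target action.

Let $e_T$, $e_{\rm in}$ and $e_{\rm out}$ count the links within $T$, from $T$ to $I\setminus T$, and from $T$ to the outside of $I$. Then $\sum_ud_u=e_T+e_{\rm out}$ and $2k|T|=2e_T+e_{\rm in}+e_{\rm out}$. The total resistance is therefore at least
$$|T|+e_{\rm in}-\alpha e_T-(1+\alpha)e_{\rm out}-1.$$
Since $I$ is not sound, $T$ meets every $k$ consecutive agents of $I$. Each agent of $I\setminus T$ thus has a neighbor in $T$, so $|T|+e_{\rm in}\ge|I|$. Also $e_T\le k|I|$ and $e_{\rm out}\le k(k+1)$. The resistance is at least
$$(1-k\alpha)\ell-(k+1)^2-1\ge5k^2-(k+1)^2-1>2k^2.\qquad∎$$

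**Step 3: Stochastic stability**

Let $\mu_\beta$ be the stationary distribution. Fix $j$, and let $Z$ be the complement of $\mathcal Q_j$. Flow balance for the chain observed only on $\mathcal P_j\cup Z$ gives
$$\sum_{b\in\mathcal P_j}\mu_\beta(b)\Pr\nolimits_b(\text{hit }Z\text{ before returning to }\mathcal P_j)=\sum_{z\in Z}\mu_\beta(z)\Pr\nolimits_z(\text{hit }\mathcal P_j\text{ before returning to }Z).\tag{8}$$

Let $\rho>2k^2$ be the least resistance of a path from $\mathcal P_j$ to $Z$. By Lemma 5.3(a), the expected time to hit $\mathcal P_j\cup Z$ is bounded uniformly in $\beta$.

Group the excursions on the left of (8) by their loop-erasures. The probability of a given loop-erasure is the product of its transition probabilities times one factor for each intermediate state. That factor is at most the expected number of visits to the state, starting there, before hitting $\mathcal P_j\cup Z$, so it is bounded. There are finitely many loop-erasures. Hence the left side is $O(\epsilon^\rho)$.

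For $z\in\mathcal Q_{j-1}\setminus\mathcal Q_j$, take the path of Lemma 5.3(b), and let $z'$ be its last state in $Z$. Let $r_1$ and $r_2$ be its resistances before and after $z'$. For some $c>0$ independent of $\beta$, stationarity gives $\mu_\beta(z')\ge c\epsilon^{r_1}\mu_\beta(z)$, and the rest of the path has probability at least $c\epsilon^{r_2}$. So the right side of (8) is at least $c^2\epsilon^{2k^2}\mu_\beta(z)$. It follows that $\mu_\beta(z)\to0$.

Since $\mathcal Q_0$ contains every profile, all stochastically stable states lie in $\mathcal Q_N$. By Lemma 5.3(a) and (c), the only recurrent state in $\mathcal Q_N$ is $a$. ∎

## VI. Conclusion

We determined, up to $O(1/n)$, the efficiency that a dynamic informed adversary can induce on a large ring with $\alpha\in(0,1)$, both in the worst and in the best stochastically stable state. Stationary policies are asymptotically optimal for both measures. Their advantage comes from creating miscoordination inside the inferior convention and from reusing defensive nodes. For small payoff gains and budgets, higher connectivity increases the damage they can cause.

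All of these results take $\beta\to\infty$ before $n\to\infty$, and they give no bound on the time an attack needs. The exact value for $k\ge2$ remains open. So does the minimum mean efficiency on the ordinary ring when $\Delta^-$ and $\Delta^+$ differ.

## Appendix: Proof of Theorem 2.2

Under a static policy, the stochastically stable states maximize the potential
$$W(a)/2+\sum_{i\in S_x}V(a_i,x)+\sum_{i\in S_y}V(a_i,y)$$
(see [10], [1]). As observed in [1], switching a $y$-segment $Y$ to $x$ raises this potential by at least $\alpha(|Y|+1)+2-|S_y\cap Y|$. So every $y$-segment of a stable state carries at least three nodes, and has at least three agents.

Every $x$-segment has at least two agents, by Lemma 4.2(a). The number $m$ of $x$-segments in a stable non-consensus profile therefore satisfies $3m\le\gamma n$ and $5m\le n$. Now (1) gives $D\le n\Delta_0(\gamma)$.

The vertex table gives $\Delta^-(3/5)\ge\frac{19}{90}(2-\alpha)>\frac15(2-\alpha)=\Delta_0(3/5)$. The strict inequality extends to $0<\gamma<3/5$ by concavity, and to $\gamma>3/5$ by monotonicity. ∎
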